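\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,mathtools}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}

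\begin{document}

\title{The Cost of Fixed-Time Convergence: Oracle Complexity of Uniformly Nonsingular Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov-designed flows, such as the Hessian-gradient and Newton dynamics, solve an equation $\bS(\bz)=\mathbf{0}$ in fixed time whenever the Jacobian of $\bS$ is uniformly nonsingular. This paper studies the computation that this guarantee requires. Let the Jacobian be $H$-Lipschitz with singular values in $[m,\kappa m]$, and let $h=H\|\bS(\bz_0)\|/m^2$. Euler steps halve the residual with $O(h)$ oracle calls for the Newton dynamics and $O(h+\kappa^2)$ calls for the inversion-free Hessian-gradient dynamics. We prove that, for every $\gamma<1$, there is a constant condition number at which every algorithm needs $\Omega(h^\gamma)$ calls in sufficiently high dimension. The bound allows randomization, parallel queries, and derivatives of all orders. Hence, for large $\kappa$ and $h\ge\kappa^2$, the Hessian-gradient dynamics are optimal up to an arbitrarily small power of $h$. Their squared condition number is then essentially unavoidable, even with matrix inversion. We also show that, for each fixed $\kappa>1$, the dimension-free cost lies between two powers of $h$ with exponents strictly between zero and one. These exponents tend to zero as $\kappa\to1$ and to one as $\kappa\to\infty$. The lower bounds concern general nonsingular mappings and are not claimed for monotone or gradient mappings.
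\end{abstract}

\begin{IEEEkeywords}
Lyapunov methods; fixed-time convergence; Newton method; nonlinear equations; oracle complexity; stiffness.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{N}{onlinear} equations are the common form of optimality conditions, saddle-point conditions, and equilibrium problems. Control theory offers a direct way to solve them: treat the residual as a Lyapunov function and choose a feedback that makes it decay at a selected rate. Finite-time and fixed-time stability~\cite{polyakov} then give flows with a known settling time~\cite{romero,garg}.

Mudrik, Kaminer, Kragelund, and Clark~\cite{olf} develop this idea into a general design method. They encode the problem in a stationarity mapping $\bS$ and impose a decay law on $V=\tfrac12\|\bS\|^2$. Their Newton dynamics (ND) invert $\nabla\bS$, whereas their Hessian-gradient dynamics (HGD) use only the product $\nabla\bS^\top\bS$. Their global theorems rest on a uniform lower bound for the smallest singular value of $\nabla\bS$~\cite[Prop.~IV.8]{olf}, under which any settling time can be assigned. They also observe, on a quadratic example, that the stiffness of HGD is the square of the condition number.

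Two questions follow. Can the independence from the initial condition survive, even approximately, in a discrete implementation? And is the squared condition number a defect of HGD, or a property of the problem? For affine mappings it is a defect, since conjugate gradients on the normal equations depend only linearly on the condition number. The same holds for strongly monotone mappings by the extragradient method~\cite{tseng}, and Euler discretizations of fixed-time flows for such problems are analyzed in~\cite{gargdisc}. In both cases the cost grows only logarithmically with the initial residual.

For general nonsingular mappings, a unique solution exists by Hadamard's theorem~\cite{hadamard,ortega}. Global upper bounds go back to Polyak~\cite{polyak} for gradient steps, and appear in~\cite{nesterov,tremba} for modified and damped Newton steps. They are linear in the Kantorovich number $h$, and hence in the initial residual. The lower bounds known to us address other classes: linear equations~\cite{nemlin}, Brouwer fixed points with no condition on the Jacobian~\cite{hpv}, stationary points of nonconvex functions~\cite{carmon}, first-order minimization of scalar Polyak--\L{}ojasiewicz functions~\cite{yue}, and fixed points of contractions~\cite{jang}. None of these gives a cost polynomial in $h$ at a bounded condition number. To the best of our knowledge, such a cost had not been shown to be necessary. Table~\ref{tab:landscape} places the new bounds among the known ones.

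\begin{table}[t]
\centering
\caption{Dimension-free number of oracle calls needed to halve the residual under Assumption~\ref{ass:reg}. New results are in bold.}
\label{tab:landscape}
\footnotesize
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l}
\hline
Method & Condition number & Calls\\
\hline\hline
Euler HGD~\cite{polyak} & any & $O(h+\kappa^2)$\\
Euler ND~\cite{tremba} & any & $O(h+1)$\\
\hline
\textbf{Any algorithm} & $\kappa\ge\kappa_0(\gamma)$, any $\gamma<1$ & $\Omega(h^\gamma)$\\
\textbf{Any algorithm} & any $\kappa>1$ & $h^{\Omega_\kappa(1)}$\\
\textbf{Extrapolation} & any & $O_\kappa(h^{1-1/(170\kappa^2)})$\\
\textbf{Extrapolation} & $\kappa\le\kappa_1(\gamma)$, any $\gamma>0$ & $O_\gamma(h^\gamma)$\\
\hline
\end{tabular}
\end{table}

The main contribution of this paper is a lower bound that nearly matches these upper bounds. For every $\gamma<1$ there is a constant condition number at which every algorithm needs $\Omega(h^\gamma)$ calls in high dimension. Thus no bound of the form $C(\kappa)\log h$ is possible. Moreover, when $h=\kappa^2$, the optimal cost is $\kappa^{2-o(1)}$, which HGD attains without inverting a matrix. A similar lower bound holds for the product of Lipschitz constant and settling time of any continuous-time optimizer. We complement these results with a randomized algorithm that improves on the $O(h)$ bound by a power of $h$ at each fixed $\kappa$. The condition number therefore governs the \emph{exponent} of the cost.

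The proof hides a chain of coordinates by a random rotation, following~\cite{ny,woodworth,carmon}. The difficulty is that the hard instance must be a diffeomorphism whose condition number does not grow with the length of the chain. We build it as a tree of planar maps, and control its conditioning with storage functions in the sense of Willems~\cite{willems}.

Section~\ref{sec:back} fixes the problem class and the oracle model. Section~\ref{sec:euler} recalls the cost of HGD and ND. Sections~\ref{sec:lower} and~\ref{sec:stiff} give the lower bounds in discrete and continuous time, and Section~\ref{sec:extrap} gives the new algorithm. Section~\ref{sec:conc} concludes, and the Appendix contains the longer proofs.

\section{Mathematical Background}\label{sec:back}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. The matrix $\bP_k$ keeps the first $k$ coordinates of a vector and sets the others to zero.

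\subsection{Stationarity Mapping}
\begin{assumption}[Uniform Nonsingularity]\label{ass:reg}
The mapping $\bS:\R^N\to\R^N$ is $\mathcal{C}^1$. At every point the singular values of $\nabla\bS$ lie in $[m,L]$ with $m>0$, and $\nabla\bS$ is $H$-Lipschitz with $H>0$.
\end{assumption}

\begin{lemma}[Global Inversion~{\cite{hadamard,ortega}}]\label{lem:hadamard}
A $\mathcal{C}^1$ map $\bS:\R^N\to\R^N$ whose Jacobian has singular values in $[m,L]$, $m>0$, is a diffeomorphism, and
\begin{equation}
m\|\bz-\bz'\|\le\|\bS(\bz)-\bS(\bz')\|\le L\|\bz-\bz'\|.
\end{equation}
\end{lemma}

Given an initial point $\bz_0$, the condition number and the Kantorovich number are
\begin{equation}
\kappa\coloneqq L/m,\qquad h\coloneqq H\|\bS(\bz_0)\|/m^2.
\end{equation}
Replacing $\bS$ by $\bz\mapsto(H/m^2)\,\bS(\bz_0+m\bz/H)$ makes $m=H=1$, $\bz_0=\mathbf{0}$, and $\|\bS(\mathbf{0})\|=h$. We therefore write $\mathcal{E}_N(\kappa,h)$ for the class of mappings that satisfy Assumption~\ref{ass:reg} with $m=H=1$ and $L=\kappa$, and have $\|\bS(\mathbf{0})\|\le h$.

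The two realizations of~\cite{olf} are
\begin{equation}\label{eq:flows}
\dot\bz=-\frac{\sigma(V,t)}{\|\nabla V\|^2}\,\nabla V,\qquad
\dot\bz=-\frac{\sigma(V,t)}{2V}\,\nabla\bS^{-1}\bS,
\end{equation}
where $\nabla V=\nabla\bS^\top\bS$. Both give $\dot V=-\sigma(V,t)$. Under a fixed-time law, both reach the zero of every $\bS\in\mathcal{E}_N(\kappa,h)$ by a time that is independent of $N$, $\kappa$, and $h$.

\subsection{Oracle Model}
\begin{definition}[Algorithm]\label{def:alg}
A $(K,P)$-algorithm works in $K$ rounds. In each round it selects $P$ points of $\R^N$ as a measurable function of a random seed and of the earlier answers. At each point it receives the value of $\bS$ and all derivatives that exist there. It then outputs a point $\hat\bz$, and it \emph{succeeds} if $\|\bS(\hat\bz)\|\le h/2$.
\end{definition}

Computation between queries is free, so matrix inversion is allowed. Let $Q(\kappa,h)$ be the least $K$ such that, in every dimension $N$, some $(K,1)$-algorithm succeeds with probability at least $1/2$ on each $\bS\in\mathcal{E}_N(\kappa,h)$.

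\section{Cost of the Feedback Realizations}\label{sec:euler}
The decay law only rescales the vector fields in~\eqref{eq:flows}. Under any law, a forward Euler step of suitable length is therefore
\begin{align}
\bz^+&=\bz-(\kappa^2+s)^{-1}\,\nabla\bS^\top\bS &&\text{(HGD)},\label{eq:hgd}\\
\bz^+&=\bz-\min\{1,1/s\}\,\nabla\bS^{-1}\bS &&\text{(ND)},\label{eq:nd}
\end{align}
where $s=\|\bS(\bz)\|$. The next bounds are known in substance~\cite{polyak,tremba}.

\begin{proposition}[Euler Steps]\label{prop:euler}
Let $\bS\in\mathcal{E}_N(\kappa,h)$ and $\varepsilon\in(0,1)$. From $\bz=\mathbf{0}$, iteration~\eqref{eq:hgd} reaches $s\le\varepsilon h$ within $\lceil2h+2\kappa^2\ln(1/\varepsilon)\rceil$ steps. Iteration~\eqref{eq:nd} reaches $s\le1$ within $2h$ steps, and $s\le\varepsilon h$ within $\lceil\log_2\log_2(2/\varepsilon)\rceil$ further steps.
\end{proposition}
\begin{proof}
A step $\mathbf{d}$ gives $s^+\le\|\bS+\nabla\bS\,\mathbf{d}\|+\|\mathbf{d}\|^2/2$. For~\eqref{eq:hgd}, put $\tau=1/(\kappa^2+s)$ and $G=\|\nabla\bS^\top\bS\|\ge s$. Then
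\begin{equation}
s^+\le s-\frac{\tau G^2}{s}+\frac{\tau^2\kappa^2G^2}{2s}+\frac{\tau^2G^2}{2}\le s-\frac{s}{2(\kappa^2+s)}.
\end{equation}
The concave function $2s+2\kappa^2\ln s$ thus falls by at least one per step. For~\eqref{eq:nd}, $s^+\le s-1/2$ when $s\ge1$, and $s^+\le s^2/2$ when $s\le1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Results}
\begin{theorem}[Oracle Lower Bound]\label{thm:lower}
Consider the following property of a pair $(\kappa_0,\gamma)$. There is $c_0>0$ such that, for all $h>0$ and $P\ge1$ and all $N\ge N_0(\kappa_0,\gamma,h,P)$, every $(K,P)$-algorithm with
\begin{equation}
K\le c_0h^\gamma-2
\end{equation}
fails with probability at least $9/10$ on some $\mathcal{C}^\infty$ mapping in $\mathcal{E}_N(\kappa_0,h)$.
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1)$, the property holds for some $\kappa_0$.
\item[(ii)] For every $\kappa_0>1$, it holds for some $\gamma\in(0,1)$.
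\end{enumerate}
\end{theorem}

Part (ii) answers the first question of the Introduction. Even when the Jacobian is nearly orthogonal everywhere, every dimension-free implementation has a cost polynomial in the initial residual. Part (i) answers the second.

\begin{corollary}[Near-Optimality of ND and HGD]\label{cor:opt}
For every $\gamma\in(0,1)$ there are $\kappa_0$ and $c_0>0$ such that
\begin{equation}
c_0h^\gamma-2\le Q(\kappa,h)\le2h+1
\end{equation}
for all $\kappa\ge\kappa_0$ and $h>0$. If $h\ge\kappa^2$, then~\eqref{eq:hgd} succeeds within $4h$ steps. In particular, $Q(\kappa,\kappa^2)=\kappa^{2-o(1)}$ as $\kappa\to\infty$.
\end{corollary}
\begin{proof}
The classes increase with $\kappa$. Combine Theorem~\ref{thm:lower}(i) with Proposition~\ref{prop:euler} for $\varepsilon=1/2$.
\end{proof}

The case $h=\kappa^2$ is the natural one for HGD. There the Hessian of $V$, where it exists, has norm at most $2\kappa^2$ on the initial sublevel set, which is the same order as for an affine mapping.

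\subsection{Gates}
The hard mapping is assembled from copies of one planar map. For a constant $M\ge1$, let $\omega(t)=1$ if $|t|\le1$ and $\omega(t)=M$ otherwise.

\begin{definition}[Gate]\label{def:gate}
A gate with parameters $0<q\le p<1$ and $0<c\le1\le M$ is a $\mathcal{C}^\infty$ map $\bg=(f,w):\R^2\to\R^2$ with the following properties.
\begin{enumerate}
\item[(G1)] $\bg(a,b)=(a,b)$ when $|a|\le p$ and $|b|\le q$. Moreover, $|f(a,b)|\le1$ whenever $|b|\le q$.
\item[(G2)] For some $A_0$, the map $\be(a,b)\coloneqq\bg(a,b)-(b,-a)$ has $\partial_a\be=\mathbf{0}$ when $|a|\ge A_0$, and $\partial_b\be=\mathbf{0}$ when $|b|\ge A_0$.
\item[(G3)] At every point, each tangent vector $(\dot a,\dot b)$ and its image $(\dot f,\dot w)$ under $\nabla\bg$ satisfy
\end{enumerate}
\begin{align}
\omega(f)\,\dot f^2+c\,\dot w^2&\le\omega(a/p)\,\dot a^2+\omega(b/q)\,\dot b^2,\label{eq:up}\\
\frac{\dot f^2}{\omega(f)}+\frac{\dot w^2}{c}&\ge\frac{\dot a^2}{\omega(a/p)}+\frac{\dot b^2}{\omega(b/q)}.\label{eq:down}
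\end{align}
\end{definition}

Near the origin, the output $f$ copies $a$ and ignores $b$. However large $a$ becomes, $f$ cannot exceed one until $b$ becomes large too. Inequalities~\eqref{eq:up} and~\eqref{eq:down} say that the gate is passive for a weight attached to each signal. They will prevent the distortions of successive gates from multiplying.

\begin{lemma}[Existence of Gates]\label{lem:gate}
(i) For every $q\in(0,1/7]$ there is a gate with $p=1-6q$. (ii) For every $\kappa_0>1$ there is a gate with $p=q$, $c=1$, and $M<\kappa_0$.
\end{lemma}
\begin{proof}[Proof sketch]
For (i), we write down a function $f$ with $\|\nabla f\|\ge1$ and take $w$ constant along its gradient lines. For (ii), we modify a slow logarithmic twist near the two axes. The details are in Appendices~\ref{app:gate1} and~\ref{app:gate2}.
\end{proof}

\subsection{A Tree of Gates}
Fix a gate. For each scale $r\ge q$ we define a map $\bPhi_r$ of $\R^{n(r)}$ recursively. If $r<1$, then $n(r)=1$ and $\bPhi_r$ is the identity. If $r\ge1$, then $n(r)=n(pr)+n(qr)$. Split $\bx=(\bx',\bx'')$ accordingly, and separate the first coordinates in
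\begin{equation}
\bPhi_{pr}(\bx')=(a,\by'),\qquad\bPhi_{qr}(\bx'')=(b,\by'').
\end{equation}
Then set
\begin{equation}\label{eq:tree}
\bPhi_r(\bx)\coloneqq\big(rf(a/r,b/r),\ \by',\ rw(a/r,b/r),\ \by''\big).
\end{equation}
Let $f_r$ be the first coordinate of $\bPhi_r$, and let $\bPsi_r(\bx)\coloneqq\bPhi_r(\bx)-\bx$.

\begin{lemma}[Conditioning of the Tree]\label{lem:cond}
The singular values of $\nabla\bPhi_r$ lie in $[\sqrt{c/M},\sqrt{M/c}\,]$, and $\nabla\bPhi_r$ is $H_1$-Lipschitz with $H_1$ independent of $r$. If $\gamma>0$ and $p^\gamma+q^\gamma\ge1$, then $n(r)\ge r^\gamma$.
\end{lemma}
\begin{proof}
Fix $\bx$ and $\bxi$, and write $\nabla\bPhi_r(\bx)\bxi=(\dot f_r,\dot\by)$. We claim that
\begin{align}
\omega(f_r/r)\,\dot f_r^2+c\,\|\dot\by\|^2&\le M\|\bxi\|^2,\label{eq:treeup}\\
\dot f_r^2/\omega(f_r/r)+\|\dot\by\|^2/c&\ge\|\bxi\|^2/M.\label{eq:treedown}
\end{align}
Both are clear for $r<1$. For $r\ge1$, the input weights of the top gate are $\omega(a/(pr))$ and $\omega(b/(qr))$, which are the output weights of the two subtrees. Adding~\eqref{eq:up}, respectively~\eqref{eq:down}, to the inequalities for the subtrees proves the claim. Since $c\le1\le\omega$, the bounds on the singular values follow.

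Let $|\cdot|_r$ be the $\bx$-dependent norm whose square is the left side of~\eqref{eq:treeup}. Let $d(r)$ be the least constant with $|D^2\bPhi_r(\bx)[\bxi,\bxi]|_r\le d(r)\|\bxi\|^2$ for all $\bx$ and $\bxi$, so $d(r)=0$ for $r<1$. By the chain rule, the second derivative of~\eqref{eq:tree} has two terms.

The first is the Jacobian of the top gate applied to the second derivatives of the subtrees. By~\eqref{eq:up}, its norm is at most $\max\{d(pr),d(qr)\}\|\bxi\|^2$. The second is $r^{-1}D^2\bg$ applied to $(\dot a,\dot b)$, where $\dot a^2+\dot b^2\le M\|\bxi\|^2$ by~\eqref{eq:treeup}. The constant $C_g\coloneqq\sup\|D^2\bg\|$ is finite by (G2), so
\begin{equation}
d(r)\le\max\{d(pr),d(qr)\}+M^{3/2}C_g/r.
\end{equation}
Along any branch, the scales of the gates are at least one and shrink by a factor of at most $p$ per level. Hence $d(r)\le M^{3/2}C_g/(1-p)$. By polarization we may take $H_1=M^{3/2}C_g/(\sqrt c\,(1-p))$.

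Finally, $n(r)\ge r^\gamma$ holds for $r<1$ and is preserved by the recursion.
\end{proof}

The next lemma shows that the tree reveals its coordinates one at a time, and that its first output stays small until the last coordinate has been found.

\begin{lemma}[Chain Property]\label{lem:chain}
Let $0\le k<n(r)$, and suppose that $|x_j|\le q$ for all $j>k$. Then
\begin{equation}\label{eq:chain}
|f_r(\bx)|\le r,\qquad\bPsi_r(\bx)=\bP_{k+1}\bPsi_r(\bP_{k+1}\bx).
\end{equation}
If $k=0$, then $\bPsi_r(\bx)=\mathbf{0}$.
\end{lemma}
\begin{proof}
We use induction on the tree. For $r<1$ we have $k=0$ and $|x_1|\le q\le r$. Now let $r\ge1$ and $n'=n(pr)$.

Suppose first that $k<n'$. The induction hypothesis gives $|a|\le pr$, $\bPhi_{qr}(\bx'')=\bx''$, and $|b|\le qr$. By (G1) the top gate acts as the identity, so $f_r(\bx)=a$ and $\bPsi_r(\bx)=(\bPsi_{pr}(\bx'),\mathbf{0})$. The same is true at $\bP_{k+1}\bx$, and all claims follow from those for $\bPhi_{pr}$.

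Suppose next that $k\ge n'$. Apply the induction hypothesis to $\bx''$ with index $k-n'$. It gives $|b|\le qr$, so $|f_r(\bx)|\le r$ by (G1). It also shows that the second subtree leaves the coordinates beyond $k+1$ unchanged, and that its other outputs depend only on $x_1,\dots,x_{k+1}$. The first subtree and the top gate act only on coordinates up to $n'+1\le k+1$. This proves~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:lower}]
Embed $\bPhi_r$ in $\R^N$ along $n(r)$ random orthonormal directions, and ask that its first output equal $4r$. By Lemma~\ref{lem:cond}, the condition number is bounded and $h$ is proportional to $r$. By Lemma~\ref{lem:chain}, each round uncovers one direction, and the residual exceeds $2r$ until all are known. The full argument, which also handles queries of unbounded norm, is in Appendix~\ref{app:lower}.
\end{proof}

\section{Stiffness of Continuous-Time Optimizers}\label{sec:stiff}
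Because Theorem~\ref{thm:lower} allows parallel queries, it also limits flows that are never discretized. Consider an optimizer
\begin{equation}\label{eq:ode}
\dot\bzeta=\bF_{\bS}(\bzeta),\qquad\bzeta(0)=\mathbf{0},
\end{equation}
whose state $\bzeta$ consists of $\bz$ and finitely many auxiliary variables. Here $\bF_{\bS}(\bzeta)$ is a fixed measurable function of $\bzeta$ and of the oracle's answer at $\bz$.

\begin{corollary}[Stiffness Bound]\label{cor:stiff}
Let $\kappa_0$, $\gamma$, and $c_0$ be as in Theorem~\ref{thm:lower}, and let $N$ be sufficiently large in terms of $\kappa_0$, $\gamma$, and $h$. Suppose that, for every $\bS\in\mathcal{E}_N(\kappa_0,h)$, the field $\bF_{\bS}$ is globally $\Lambda$-Lipschitz, $\|\bF_{\bS}(\mathbf{0})\|\le\Lambda\rho$, and $\|\bS(\bz(T))\|\le h/4$. Then
\begin{equation}
3\Lambda T+\ln(1+8\kappa_0\rho/h)\ge c_0h^\gamma-3.
\end{equation}
\end{corollary}
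\begin{proof}
We simulate~\eqref{eq:ode} by parallel Picard iteration, as is done in sampling~\cite{shenlee}. Put $\Theta=\Lambda T$, $k=\lceil3\Theta+\ln(1+8\kappa_0\rho/h)\rceil$, $P=3^k$, and $\tau=T/P$. Since $\dot\bzeta$ is $\Lambda^2\rho e^\Theta$-Lipschitz on $[0,T]$, Euler's method with step $\tau$ has final error at most $\rho\Theta e^{2\Theta}/(2P)\le\rho e^{3\Theta-k}$.

The Euler points are the limit of the iteration
\begin{equation}
\bzeta_i^{(0)}=\mathbf{0},\qquad\bzeta_i^{(l+1)}=\tau\sum_{j<i}\bF_{\bS}(\bzeta_j^{(l)}),\quad0\le i\le P,
\end{equation}
each sweep of which is one round of $P$ queries. By induction,
\begin{equation}
\|\bzeta_i^{(l)}-\bzeta_i^{(l-1)}\|\le\rho(\Lambda\tau)^l\tbinom{i}{l}\le\rho\,\Theta^l/l!.
\end{equation}
After $k$ sweeps the remaining error is at most $\rho e^{-k}e^{e\Theta}\le\rho e^{3\Theta-k}$. The total error is at most $h/(4\kappa_0)$, so this $(k,3^k)$-algorithm always succeeds. Theorem~\ref{thm:lower}, applied with $\lceil3^{c_0h^\gamma}\rceil$ queries per round, gives $k>c_0h^\gamma-2$.
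\end{proof}

\begin{exmp}[HGD With a Saturated Residual]
Let $\Pi$ be the projection onto the ball of radius $h$, and take $\bF_{\bS}=-\nabla\bS^\top\Pi(\bS)$. On $\mathcal{E}_N(\kappa,h)$ this field is Lipschitz with constant $\Lambda=\kappa^2+h$, and $\rho=h$ is admissible. It traces the HGD orbit with $\|\bS(\bz(t))\|\le he^{-t}$, so $\Lambda T=(\kappa^2+h)\ln4$ suffices. For large $\kappa$ and $h\ge\kappa^2$, Corollary~\ref{cor:stiff} shows that this is optimal up to an arbitrarily small power of $h$, among optimizers with $\rho$ polynomial in $h$.
\end{exmp}

\section{Extrapolation at a Fixed Condition Number}\label{sec:extrap}
Theorem~\ref{thm:lower}(i) lets $\kappa_0$ depend on $\gamma$. This is necessary. An ND orbit has length at most $\kappa$ times its chord, so it is nearly straight at most scales, and an algorithm can exploit this. The underlying orthogonality argument is the one used in quantitative differentiation~\cite{dorronsoro}.

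Fix an integer $J\ge1$ and a threshold $D_0\ge4$. The procedure $\textsc{Reach}(\bz,\by)$ takes a queried point $\bz$ and a target $\by$, and returns a queried point whose image is within distance one of $\by$.
\begin{enumerate}
\item Let $D=\|\by-\bS(\bz)\|$. If $D\le D_0$, apply~\eqref{eq:nd} to $\bS-\by$ until the residual is at most one, and return.
\item Otherwise draw $j$ uniformly from $\{1,\dots,J\}$. Set $\bz_0=\bz$ and $\by_i=\bS(\bz)+i2^{-j}(\by-\bS(\bz))$.
\item For $i=1,3,\dots,2^j-1$, set $\bz_i=\textsc{Reach}(\bz_{i-1},\by_i)$ and query $2\bz_i-\bz_{i-1}$. Of this point and $\bz_i$, let $\bz'$ be the one whose image is closer to $\by_{i+1}$. Set $\bz_{i+1}=\textsc{Reach}(\bz',\by_{i+1})$.
\item Return $\bz_{2^j}$.
\end{enumerate}

\begin{theorem}[Sublinear Cost]\label{thm:extrap}
Let $\gamma\in(0,1)$ and $J$ satisfy
\begin{equation}\label{eq:theta}
\vartheta\coloneqq2^{J(1-\gamma)-1}\Big(1+\big(4(\kappa^2-1)/J\big)^{\gamma/2}\Big)<1.
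\end{equation}
There is $D_0$, depending only on $\kappa$, $\gamma$, and $J$, such that $\textsc{Reach}$ uses at most $2D_0D^\gamma$ queries in expectation on every $\bS\in\mathcal{E}_N(\kappa,h)$.
\end{theorem}
\begin{proof}[Proof sketch]
The error of each extrapolation is a Haar coefficient of the velocity of the ND orbit. Bessel's inequality makes it small on average over $J$ scales, so half of the recursive calls are much shorter than the others. See Appendix~\ref{app:extrap}.
\end{proof}

\begin{corollary}[The Exponent of the Cost]\label{cor:exp}
Let $\gamma_-(\kappa)$ and $\gamma_+(\kappa)$ be the lower and upper limits of $\ln Q(\kappa,h)/\ln h$ as $h\to\infty$. For every $\kappa>1$,
\begin{equation}
0<\gamma_-(\kappa)\le\gamma_+(\kappa)\le1-1/(170\kappa^2).
\end{equation}
Moreover, $\gamma_+(\kappa)\to0$ as $\kappa\to1$, and $\gamma_-(\kappa)\to1$ as $\kappa\to\infty$.
\end{corollary}
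\begin{proof}
The claims about $\gamma_-$ follow from Theorem~\ref{thm:lower}. For $h\ge2$, the call $\textsc{Reach}(\mathbf{0},\mathbf{0})$ succeeds, so Markov's inequality gives $\gamma_+\le\gamma$ whenever~\eqref{eq:theta} holds. The choice $J=\lceil16\kappa^2\rceil\le17\kappa^2$ and $\gamma=1-1/(10J)$ gives $\vartheta\le2^{-0.9}(1+2^{-0.9})<1$. For $J=1$ and any fixed $\gamma$, we have $\vartheta\to2^{-\gamma}<1$ as $\kappa\to1$.
\end{proof}

\begin{remark}[Reach of the Results]
The lower bounds describe what follows from Assumption~\ref{ass:reg} alone, in high dimension. They do not apply to the convex programs and monotone games of~\cite{olf}, which have more structure. They do show that a faster dimension-free implementation for those problems must use that structure, and cannot rest on Assumption~\ref{ass:reg} alone.
\end{remark}

\section{Conclusions}\label{sec:conc}
A uniformly nonsingular Jacobian allows any settling time to be assigned in continuous time. In high dimension, the computation behind that guarantee grows as a power of the initial residual, with an exponent that moves from zero to one as the condition number grows. For large $\kappa$, damped Newton steps are optimal up to an arbitrarily small power of $h$. The same holds for the inversion-free HGD once $h\ge\kappa^2$. Three questions remain open here: the exact exponent at a given $\kappa$, the cost of inversion-free methods when $h<\kappa^2$, and the cost when $\bS$ is a gradient.

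\appendix

\subsection{Proof of Lemma~\ref{lem:gate}(i)}\label{app:gate1}
\emph{Step 1: The function $f$.} Choose even $\mathcal{C}^\infty$ functions $\varphi,\theta:\R\to[0,\pi/2]$ that are nondecreasing on $[0,\infty)$. Let $\varphi=0$ on $[0,p]$ and $\varphi=\pi/2$ on $[p+q,\infty)$. Let $\theta=0$ on $[0,q]$ and $\theta=\pi/2$ on $[2q,\infty)$. Define
\begin{align}
v(a,b)&=b\sin\varphi(a)+\int_0^a(1+2q|\varphi'|)\cos\varphi,\\
f(a,b)&=v(a,b)\cos\theta(b)+\int_0^b\big(1+(1-q)|\theta'|\big)\sin\theta.
\end{align}
For $|b|\le2q$ we have $|v|\le2q+(p+q)+2q=1-q$. Writing $\varphi=\varphi(a)$ and $\theta=\theta(b)$, differentiation gives
\begin{equation}\label{eq:gradf}
\nabla f=\big(A\cos\theta\cos\varphi,\ \cos\theta\sin\varphi+B\sin\theta\big).
\end{equation}
For $|b|\le2q$, the coefficients are
\begin{equation}
A=1+2q|\varphi'|+b\varphi',\qquad B=1+(1-q)|\theta'|-v\theta'.
\end{equation}
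For $|b|>2q$ we have $\nabla f=(0,1)$ and take $A=B=1$. Thus $A$ and $B$ are bounded and at least one, and $\|\nabla f\|\ge1$ everywhere. Let $M_0\ge1$ bound $A^2$, $B^2$, and $\|\nabla f\|^2$.

On the rectangle $\mathcal{R}=[-p,p]\times[-q,q]$ we have $f=a$. Also, $f$ is nondecreasing in $b$, and $|f(a,\pm2q)|\le q+(1-q)=1$. Hence $|f|\le1$ whenever $|b|\le2q$.

\emph{Step 2: The function $w$.} The field $\mathbf{X}=\nabla f/\|\nabla f\|^2$ is smooth and bounded, and $f$ increases at unit rate along its flow. Every flow line therefore crosses the set $\{f=2\}$ exactly once. This set is a horizontal line above $b=2q$. Let $s(a,b)$ be the first coordinate of the crossing point. Then $(f,s)$ is a diffeomorphism of $\R^2$, and $\nabla s\perp\nabla f$.

The field $\mathbf{X}$ is vertical when $|a|\ge p+q$ or $|b|\ge2q$. Hence $s=a$ when $|a|\ge p+q$ or $b\ge2q$, and $\partial_bs=0$ when $b\le-2q$. It follows that $\nabla s$ takes all its values on a compact set, so $\|\nabla s\|$ is bounded above and away from zero.

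The Jacobian determinant of $(f,s)$ equals $-1$ for $b\ge2q$, so it is negative everywhere. On $\mathcal{R}$ we have $\mathbf{X}=(1,0)$, so $s=\eta(b)$ with $\eta'<0$. Choose a smooth $\chi:\R\to\R$ with $\chi'<0$, with $\chi'=-1$ outside a compact set, and with $\chi(\eta(b))=b$ on $[-q,q]$. Put $w=\chi\circ s$. Then (G1) and (G2) hold. Set $M=4M_0$, and choose $c\in(0,1]$ so small that
\begin{equation}
c\le\|\nabla w\|^2\le1/(4M_0c)\quad\text{everywhere}.
\end{equation}

\emph{Step 3: Property (G3).} If $|f|>1$, then $|b|>2q$. In that case $\omega(f)=\omega(b/q)=M$, $\dot f=\dot b$, and $|\dot w|=\|\nabla w\|\,|\dot a|$, so both inequalities hold.

Let $|f|\le1$. The rows of $\nabla\bg$ are orthogonal, with $\|\nabla f\|\ge1$ and $\|\nabla w\|^2\ge c$. Hence $\dot f^2+\dot w^2/c\ge\dot a^2+\dot b^2$, which gives~\eqref{eq:down}. Inequality~\eqref{eq:up} holds on $\mathcal{R}$, where $\bg$ is the identity. It also holds when $|a|>p$ and $|b|>q$, since its left side is at most $M_0(\dot a^2+\dot b^2)$.

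In the remaining case, exactly one input has weight one. Denote its variation by $x$ and that of the other input by $y$, and write $\dot f=\alpha x+\beta y$. By~\eqref{eq:gradf}, $(\alpha,\beta)=(\cos\theta,B\sin\theta)$ if $|a|\le p$, and $(\alpha,\beta)=(\sin\varphi,A\cos\varphi)$ if $|b|\le q$. In both cases $\nu\coloneqq1-\alpha^2\ge0$ and $\beta^2\le M_0\nu$. Therefore
\begin{align}
\dot f^2&\le\alpha^2x^2+\tfrac12\nu x^2+3M_0y^2,\\
c\,\dot w^2&\le\frac{(\beta x-\alpha y)^2}{4M_0}\le\tfrac12\nu x^2+\tfrac12y^2.
\end{align}
The sum is at most $x^2+My^2$, which is~\eqref{eq:up}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:gate}(ii)}\label{app:gate2}
We start from a logarithmic twist, as in John's study of nearly isometric maps~\cite{john}. Identify $(a,b)$ with $\zeta=a+ib$. Fix $\eta\in(0,1/11)$ with $M\coloneqq(1-11\eta)^{-2}<\kappa_0$. For sufficiently small $\rho>0$ there is a smooth function $\beta$ with $\beta=0$ on $[0,2\rho]$, $\beta=\pi/2$ on $[1/2,\infty)$, and $|t\beta'(t)|\le\eta$. The Jacobian of
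\begin{equation}
g_0(\zeta)=e^{-i\beta(|\zeta|)}\zeta
\end{equation}
is within $\eta$ of a rotation at every point.

Let $\Gamma$ be the restriction of $g_0$ to the real axis, and put
\begin{equation}
g_1(a,b)=\Gamma(a)+ib\,\Gamma'(a)/|\Gamma'(a)|.
\end{equation}
The partial derivatives of $g_1$ are orthogonal, and $|\partial_bg_1|=1$. The difference $d=g_1-g_0$ vanishes on the real axis, when $|a|\ge1/2$, and when $|a|,|b|\le\rho$. On the real axis, $\|\nabla d\|\le\eta$. Choose $q\le\rho/4$ so small that $\|\nabla d\|\le2\eta$ for $|b|\le2q$. Then $|d|\le4\eta q$ on this strip.

Let $\chi(b)$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-q,q]$, supported in $[-2q,2q]$, and with $|\chi'|\le2/q$. The map $d_0=\chi d$ has $\|\nabla d_0\|\le10\eta$ and is supported in $\{\rho\le|a|\le1/2,\ |b|\le2q\}$. Define
\begin{equation}
g(\zeta)=g_0(\zeta)+d_0(\zeta)+i\,d_0(-i\zeta).
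\end{equation}
The two corrections have disjoint supports, so $\nabla g$ is within $11\eta$ of a rotation. Its squared singular values thus lie in $[1/M,M]$, and $g$ is a diffeomorphism by Lemma~\ref{lem:hadamard}. It is the identity on $[-q,q]^2$. It equals $-i\zeta=(b,-a)$ for $|\zeta|\ge1$, so it preserves the unit disk. This gives (G1) and (G2) with $p=q$.

It remains to check (G3) with $c=1$. If $|f|>1$, then $|\zeta|>1$, so $f=b$, $w=-a$, and both inequalities hold. Let $|f|\le1$. On the strip $|b|\le q$ we have $g=g_1$, and on the strip $|a|\le q$ we have $g(\zeta)=ig_1(-i\zeta)$. So if some input has weight one, the columns of $\nabla g$ are orthogonal and the column of that input has unit length. The other column has squared length in $[1/M,M]$, and both inequalities follow. If neither input has weight one, they follow from the bounds on the singular values. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
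\emph{Step 1: Parameters.} For (i), choose $q\le1/7$ with $q^\gamma\ge6q$, take the gate of Lemma~\ref{lem:gate}(i), and let $\kappa_0=2M/c$. For (ii), take the gate of Lemma~\ref{lem:gate}(ii), and define $\gamma$ by $2q^\gamma=1$. In both cases $p^\gamma+q^\gamma\ge1$ and $M/c<\kappa_0$. Set
\begin{equation}
m_0=\kappa_0^{-1/2},\quad H_0=H_1+1,\quad r=\frac{m_0^2h}{4H_0},
\end{equation}
and $c_0=(m_0^2/(4H_0))^\gamma$. If $r<1$ the claim is vacuous. Otherwise $n\coloneqq n(r)\ge c_0h^\gamma$, and it suffices to treat $K\le n-2$.

\emph{Step 2: Rescaled trees.} We claim that $\widehat\bPhi(\bx,\lambda)\coloneqq\lambda\bPhi_r(\bx/\lambda)$ has bounded first and second derivatives on $\{\lambda\ge1\}$, with bounds that may depend on $r$. This map is the same finite tree, with each gate of scale $r'\ge1$ replaced by
\begin{equation}
(a,b)\mapsto(b,-a)+\ell\,\be(a/\ell,b/\ell),\qquad\ell=\lambda r'.
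\end{equation}
Consider a partial derivative of order one or two of the last term, with respect to $(a,b,\ell)$. It is a finite linear combination of terms
\begin{equation}
\ell^{-l}(a/\ell)^i(b/\ell)^j\,(\partial_a^{i'}\partial_b^{j'}\be)(a/\ell,b/\ell)
\end{equation}
with $l\ge0$, $i\le i'$, and $j\le j'$. Each is bounded by (G2), and the claim follows from the chain rule.

\emph{Step 3: The hard mapping.} Let $\bO=[\bo_1\cdots\bo_n]$ be an $N\times n$ matrix with orthonormal columns. As in~\cite{carmon}, we compress large queries, using $\lambda(\bz)=(1+\|\bz\|^2/R^2)^{1/2}$ with $R\ge1$. Define
\begin{equation}\label{eq:hard}
\bS(\bz)=\bz+\lambda(\bz)\,\bO\,\bPsi_r\big(\bO^\top\bz/\lambda(\bz)\big)-4r\,\bo_1.
\end{equation}
If $\lambda$ were a constant not less than one, Lemma~\ref{lem:cond} would give singular values in $[\sqrt{c/M},\sqrt{M/c}\,]$ and an $H_1$-Lipschitz Jacobian. Since $\|\nabla\lambda\|\le1/R$ and $\|\nabla^2\lambda\|\le1/R^2$, Step~2 shows that the variation of $\lambda$ changes the first two derivatives of $\bS$ by $O(1/R)$, uniformly in $\bz$, $N$, and $\bO$.

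Fix $R>6r/m_0$ so large that the singular values of $\nabla\bS$ lie in $[m_0,1/m_0]$ and $\nabla\bS$ is $H_0$-Lipschitz. By Lemma~\ref{lem:chain}, $\|\bS(\mathbf{0})\|=4r$. After the normalization of Section~\ref{sec:back}, $\bS$ belongs to $\mathcal{E}_N(\kappa_0,h)$. In the present units, success means $\|\bS(\hat\bz)\|\le2r$.

\emph{Step 4: Points that reveal little.} For $1\le k\le n-1$, let $\mathcal{G}_k$ be the open set of points with $|\bo_j^\top\bz|<q\lambda(\bz)$ for all $j>k$. By Lemma~\ref{lem:chain}, $\bS$ agrees on $\mathcal{G}_k$ with the mapping $\bS^{(k)}$ obtained by replacing $\bO$ with $\bO\bP_{k+1}$ in~\eqref{eq:hard}. This mapping depends only on $\bo_1,\dots,\bo_{k+1}$.

No point of $\mathcal{G}_k$ is a success. If $\lambda(\bz)<2$, then
\begin{equation}
\bo_1^\top\bS(\bz)=\lambda f_r(\bO^\top\bz/\lambda)-4r<-2r.
\end{equation}
If $\lambda(\bz)\ge2$, then $\|\bz\|\ge R$, and Lemma~\ref{lem:hadamard} gives $\|\bS(\bz)\|\ge m_0R-4r>2r$.

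\emph{Step 5: Random directions.} Draw $\bO$ uniformly, independently of the seed. Regard the output as a query in round $K+1\le n-1$. Consider a surrogate run in which round $k$ is answered by $\bS^{(k)}$; if the algorithm is undefined on these answers, let it query the origin. The queries of round $k$ in this run are functions of the seed and of $\bo_1,\dots,\bo_k$.

Given these, each $\bo_j$ with $j>k$ is uniform on the unit sphere of a subspace of dimension $N-k$. Also $\|\bz/\lambda(\bz)\|\le R$ for every $\bz$. A unit vector $\bo$ drawn uniformly in dimension $d$ satisfies
\begin{equation}
\Pr\{|\bo^\top\bx|\ge t\|\bx\|\}\le2e^{-dt^2/2}
\end{equation}
for every fixed $\bx\ne\mathbf{0}$ and $t>0$~\cite[Lem.~2.2]{ball}. Hence, except with probability
\begin{equation}
2n^2P\exp\big(-(N-n)q^2/(2R^2)\big),
\end{equation}
every surrogate query of every round $k$ lies in $\mathcal{G}_k$. This probability is at most $1/10$ for large $N$.

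On the remaining event, Step~4 and induction on the round show that the true and surrogate runs coincide, and that the output fails. Averaging over $\bO$ gives one mapping on which the algorithm fails with probability at least $9/10$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:extrap}}\label{app:extrap}
Choose $D_0\ge4$ with $(1-\vartheta)D_0^\gamma\ge5\kappa2^{J-1}$, and put $C=2D_0$. We prove the bound $CD^\gamma$ by induction on $\lceil D\rceil$. For $D\le D_0$, Proposition~\ref{prop:euler} gives at most $2D\le CD^\gamma$ queries.

Let $D>D_0$, and consider the ND orbit
\begin{equation}
\bzeta(t)=\bS^{-1}\big(\bS(\bz)+t(\by-\bS(\bz))\big),\qquad0\le t\le1.
\end{equation}
By Lemma~\ref{lem:hadamard}, $\|\dot\bzeta\|\le D$ and $\|\bzeta(1)-\bzeta(0)\|\ge D/\kappa$. For $1\le j\le J$ and odd $i<2^j$, put $\Delta_j=2^{-j}D$ and
\begin{equation}
\mathbf{d}_{ji}=\bzeta\big(\tfrac{i+1}{2^j}\big)-2\bzeta\big(\tfrac{i}{2^j}\big)+\bzeta\big(\tfrac{i-1}{2^j}\big),\quad
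\beta_{ji}=\frac{\kappa\|\mathbf{d}_{ji}\|}{\Delta_j}.
\end{equation}
Up to sign, the vectors $2^{(j-1)/2}\mathbf{d}_{ji}$ are Haar coefficients of $\dot\bzeta$. Bessel's inequality gives $\sum_{j,i}2^{j-1}\|\mathbf{d}_{ji}\|^2\le D^2(1-\kappa^{-2})$, that is,
\begin{equation}\label{eq:bessel}
\frac1J\sum_{j=1}^J2^{1-j}\sum_{i\text{ odd}}\beta_{ji}^2\le\frac{4(\kappa^2-1)}{J}.
\end{equation}
The left side is an average, since level $j$ has $2^{j-1}$ odd indices.

Each $\bz_i$ has $\|\bS(\bz_i)-\by_i\|\le1$, so $\|\bz_i-\bzeta(i2^{-j})\|\le1$. Every recursive call thus starts with residual at most $\Delta_j+1\le D-1$, so the induction hypothesis applies to it. The extrapolated point is within $\|\mathbf{d}_{ji}\|+3$ of $\bzeta((i+1)2^{-j})$. Hence the second call for index $i$ starts with residual at most $\beta_{ji}\Delta_j+3\kappa$. The expected number of queries is at most
\begin{equation}
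\frac1J\sum_{j=1}^J\sum_{i\text{ odd}}\Big[1+C(\Delta_j+1)^\gamma+C(\beta_{ji}\Delta_j+3\kappa)^\gamma\Big].
\end{equation}
Use the subadditivity of $t^\gamma$, the bound $2^{j-1}\Delta_j^\gamma\le2^{J(1-\gamma)-1}D^\gamma$, and Jensen's inequality with~\eqref{eq:bessel}. The sum is then at most
\begin{equation}
\vartheta\,CD^\gamma+5\kappa2^{J-1}C\le CD^\gamma,
\end{equation}
which completes the induction. \hfill$\square$

\end{document}
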